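\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Limits of State Secrecy over\\ Noisy Channels with Public Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State-Secrecy Codes make an eavesdropper's estimation error for an unstable linear plant grow at the open-loop rate once she misses a packet that the user receives. They assume that a received packet is never wrong. We study arbitrary finite-alphabet memoryless channels, accompanied by a two-way public link, and require the user's mean square error to stay bounded. We prove that the best growth exponent, in probability, of the eavesdropper's squared error is $\min\{2\log\rho(A),\Gamma\}$. Here $\rho(A)$ is the plant's spectral radius and $\Gamma$ is the undetected-error exponent of secret-key agreement over the channel. The constant $\Gamma$ is infinite exactly when some channel outcome lets the user rule out an input that the eavesdropper cannot. If the user's channel has no zero transition probability and the two receivers have independent noises, then $C\le\Gamma\le C+O(C^{5/4})$, where $C$ is the secret-key capacity. In that case, against an eavesdropper who misses a small fraction $\delta$ of the symbols, the best exponent is $\delta C_u+O(\delta^2)$, with $C_u$ the user's Shannon capacity. For such user channels with $C_u>0$, finitely many missed symbols leave her mean square error bounded, and no single code is within a constant factor of optimal for all $\delta$. As $\rho(A)\to1$, the key-capacity law also holds to first order when the public link carries only feedback.
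\end{abstract}

\section{Introduction}
Wireless sensors report the states of vehicles, power grids and industrial processes, and whatever they transmit can be overheard. Encryption protects these reports at the price of key management and of assumptions on the adversary's computing power. Physical layer methods \cite{wyner} need neither, and they have been applied to remote estimation in \cite{li,wiese}. For example, the sufficient condition of \cite{wiese} asks that a zero-error secrecy capacity exceed the logarithm of the plant's pole. Another approach withholds measurements so that the eavesdropper's expected error diverges \cite{tgp16,leong}.

Tsiamis, Gatsis and Pappas \cite{ssc} showed that public feedback allows much more. Their State-Secrecy Codes encode the state relative to the last acknowledged one. A single \emph{critical event}, in which the user receives a packet and the eavesdropper does not, makes her error grow at the open-loop rate. Her channel may be far better than the user's, and the code need not know it. Later work treats stable modes \cite{tgp18}, missing acknowledgments \cite{kennedy} and the protection of chosen directions \cite{hu}.

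The mechanism of \cite{ssc} relies on an unstable decoder, so one undetected transmission error is as fatal to the user as one missed packet is to the eavesdropper. Physical channels do make undetected errors, and any redundancy that helps the user recover may also help the eavesdropper. It is therefore unclear which guarantees of \cite{ssc} come from feedback and instability, and which come from the packet drop model.

In this paper, we answer this question for finite-alphabet memoryless channels. Section~\ref{sec:problem} defines the secrecy exponent, the rate at which the eavesdropper's error can be forced to grow while the user's mean square error stays bounded. Codes may be nonlinear, randomized and interactive. Section~\ref{sec:exponent} separates the roles of the plant and the channel, and Section~\ref{sec:channel} evaluates the channel's part. Both allow an error-free public link in each direction. Section~\ref{sec:feedback} removes the forward direction.

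Our main contributions are the following.
\begin{itemize}
\item The optimal secrecy exponent is the smaller of the open-loop exponent and a channel constant $\Gamma$, which measures how reliably a secret key can be verified (Theorem~\ref{thm:exponent}).
\item The open-loop exponent can be approached for every plant if and only if the channel satisfies an explicit support condition that generalizes the critical event (Theorem~\ref{thm:classes}).
\item If the user's channel has no zeros and the receivers have independent noises, then $\Gamma$ equals the secret-key capacity to first order as that capacity tends to zero (Theorem~\ref{thm:strong}). This is the strong-eavesdropper regime that motivates \cite{ssc}. For plants close to marginal stability, feedback alone attains the same first-order exponent (Theorem~\ref{thm:feedback}).
\item If the user's channel has no zeros and positive capacity, both distinctive features of \cite{ssc} are lost. Finitely many missed symbols never suffice (Proposition~\ref{prop:finite}), and not knowing the eavesdropper's loss probability costs an unbounded factor in the exponent (Theorem~\ref{thm:universal}).
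\end{itemize}
We do not obtain a closed formula for $\Gamma$ on every channel.

Several ingredients come from earlier work. Key agreement by public discussion is due to Maurer \cite{maurer} and to Ahlswede and Csisz\'ar \cite{ac}. Its error exponents without an abort option are studied in \cite{chou}. Exchanging rate for undetected-error probability goes back to Forney \cite{forney}, and Sahai and Mitter \cite{sahai} showed that moment stability is governed by error exponents. Our converse begins with the comparison to a degraded channel used in \cite{tw,htw}. It adds a second change of measure, back to the true channel, whose cost turns out to be of higher order. The proofs are collected in the Appendices.

\section{Problem formulation}\label{sec:problem}
\subsection{Dynamical system model}
A sensor measures the state $x_k\in\mathbb{R}^d$ of the plant
\begin{equation}\label{eq:plant}
x_k=Ax_{k-1}+w_k,\qquad k\ge1 .
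\end{equation}
The vectors $x_0,w_1,w_2,\dots$ are independent, zero-mean and Gaussian, and the $w_k$ have a common positive definite covariance. Logarithms are in base two.

\begin{assumption}
The spectral radius satisfies $\rho(A)>1$.
\end{assumption}

We write $\lambda=2\log\rho(A)$. Since $\|A^k\|^2=2^{k\lambda+o(k)}$, this is the growth exponent of the open-loop prediction error.

\subsection{Channel model}
At step $k$ the sensor sends a symbol $s_k\in\mathcal{S}$. The user receives $y_k\in\mathcal{Y}$ and the eavesdropper receives $z_k\in\mathcal{Z}$, through a memoryless channel $W(y,z|s)$ with finite alphabets. Its marginals are $W_u(y|s)$ and $W_e(z|s)$, and $C_u$ is the Shannon capacity of $W_u$.

We call $W$ \emph{independent} if $W(y,z|s)=W_u(y|s)W_e(z|s)$. We call $W_u$ \emph{positive} if all its entries are positive, and we then put $\kappa=\max W_u/\min W_u$. Examples are a binary symmetric channel, and a lossy packet link on which any packet can be mistaken for any other, however rarely. The \emph{$\delta$-erasure eavesdropper} sees an erasure with probability $\delta$, independently of everything else, and otherwise sees $s_k$.

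There is also a public link between the sensor and the user. Like a delivered packet in \cite{ssc}, it carries real vectors without error. The eavesdropper hears all of it and cannot alter it.

\subsection{Code definition}
The sensor and the user have independent private randomness and no shared key. In each step they may exchange a prescribed finite number of public messages, before and after the channel use. Every message, every input $s_k$ and the user's estimate $\hat x_k$ is a measurable function of what its author knows at that moment. These functions form a \emph{code}. It is \emph{feedback-only} if the sensor sends no public messages. The plant, the channel and the code are known to everyone.

\subsection{Estimation}
A code is \emph{reliable} if
\begin{equation}
B=\sup_k\EE\|x_k-\hat x_k\|^2<\infty .
\end{equation}
Let $M_k$ collect the public messages up to the end of step $k$. The eavesdropper's information is $\II_k=(z_{1:k},M_k)$, and her error covariance is $P_k=\mathrm{Cov}\{x_k|\II_k\}$. Her \emph{estimators} $\tilde x_k$ are arbitrary functions of $\II_k$ and of her own randomness.

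\subsection{Problem}
\begin{definition}[Secrecy exponent]
A reliable code attains the exponent $E>0$ if every sequence of estimators satisfies
\begin{equation}\label{eq:attain}
\PP\big(\|x_k-\tilde x_k\|^2\le2^{kE}\big)\to0 .
\end{equation}
The supremum of the attained exponents is $E^*$ over all codes, and $E_{\rm fb}$ over feedback-only codes.
\end{definition}

An empty supremum is zero throughout. Condition \eqref{eq:attain} concerns the error that the eavesdropper actually makes. It implies that $\tr P_k\ge2^{kE-1}$ with probability tending to one.

\begin{problem}
Given the plant \eqref{eq:plant} and the channel $W$, determine $E^*$ and design codes that approach it.
\end{problem}

\section{The Optimal Secrecy Exponent}\label{sec:exponent}
A secret offset added to the state is amplified by the dynamics. After $t$ steps, a party that has the wrong value of the offset suffers a squared error of about $2^{\lambda t}$. The user can therefore be wrong with probability at most about $2^{-\lambda t}$. Failures that he detects are harmless, because he can ask the sensor to publish the offset. This suggests the following channel constant.

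\begin{definition}[Verified keys]
A key protocol of length $n$ uses the channel $n$ times, together with the public link and private randomness. The sensor and the user output $K_s,K_u\in\{0,1\}^{b_n}\cup\{\bot\}$, where $\bot$ means abort.

The \emph{defect} is the total variation distance between the laws of $(K_s,K_u,\II_n)$ and $(K,K,\II_n)$, where $K$ is uniform on $\{0,1\}^{b_n}$ and independent of $\II_n$. An \emph{undetected error} occurs if $K_s\ne K_u$ and neither is $\bot$.

A sequence of protocols, one for each $n$, \emph{verifies at exponent $E$} if $b_n\to\infty$, the defect tends to zero, and undetected errors have probability at most $2^{-nE}$ for large $n$. The supremum of such $E\ge 0$ is $\Gamma=\Gamma(W)$.
\end{definition}

The secret-key capacity $C=C(W)$ is the supremum of $\liminf b_n/n$ over sequences with vanishing defect.

We now turn verified keys into a code. Take protocols that verify at an exponent $E_1\in(0,\lambda]$, and let $0<\varepsilon<1$. Set
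\[
\theta=E_1/\lambda,\qquad r=1+\varepsilon\theta/8 .
\]
Let $m$ be the least integer with $1-r^{-m}\ge(1-\varepsilon)\theta$, and choose an integer $h\ge2$ with $r^{-h}\le\varepsilon/8$. Put $\tau_i=\lceil\tau_0r^i\rceil$ for a large integer $\tau_0$. Block $i\ge1$ consists of the $n_i$ steps in $(\tau_{i-1},\tau_i]$.

Fix a real vector $v$ that is not annihilated by some left eigenvector of $A$ with eigenvalue of modulus $\rho(A)$. Then $\|A^tv\|\ge c\rho(A)^t$ for some $c>0$. For each $j>h$, the sensor draws an independent offset $\beta_j\in[0,1)$ made of $\ell_j$ fair binary digits, where
\[
\ell_j=\min\Big\{j,\ \min_{i\ge j-h}\lfloor b_{n_i}/(h+m)\rfloor\Big\}\to\infty .
\]
The blocks $j-h,\dots,j+m-1$ \emph{vouch} for $\beta_j$. The masked state is
\begin{equation}\label{eq:mask}
x^\circ_k=x_k+\sum_{j:\,\tau_j<k}\beta_jA^{k-\tau_j-1}v .
\end{equation}

\begin{definition}[Offset code]\label{def:code}
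The sensor publishes $x^\circ_k$ at every step. In parallel, the parties do the following.
\begin{enumerate}
\item In block $i$ they run the protocol of length $n_i$ with fresh randomness.
\item In block $i+1$ the sensor sends a \emph{report}. It is $\bot$ if $K_s=\bot$. Otherwise it lists the offsets for which block $i$ vouches, each added bitwise to its own part of $K_s$.
\item The user decrypts the report with $K_u$. The check of $\beta_j$ fails if either key is $\bot$, or if this copy differs from the copy given by block $j-h$. He announces the results at the end of block $i+1$.
\item If block $i$ gives the first failure for $\beta_j$, the sensor \emph{releases} $\beta_j$ by sending it in the clear in block $i+2$. If no check fails, it does so in block $j+m+2$. A release takes effect in the next block.
\end{enumerate}
The user obtains $\hat x_k$ by inverting \eqref{eq:mask}. He uses the released value of $\beta_j$ once it takes effect, and the first copy before that.
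\end{definition}

\begin{theorem}[Optimal exponent]\label{thm:exponent}
For every unstable plant \eqref{eq:plant} and every finite-alphabet memoryless channel $W$,
\begin{equation}
E^*=\min\{2\log\rho(A),\ \Gamma(W)\}.
\end{equation}
\end{theorem}

The theorem follows from two lemmas, one for each direction.

\begin{lemma}[From keys to codes]\label{lem:ach}
The offset code satisfies $\EE\|x_k-\hat x_k\|^2\to0$ and attains every positive exponent below $(1-\varepsilon)E_1$.
\end{lemma}

\begin{lemma}[From codes to keys]\label{lem:red}
If a reliable code attains $E$, then $E\le\min\{\lambda,\Gamma\}$.
\end{lemma}

\begin{remark}
Publishing $x^\circ_k$ amounts to publishing $x_k-Ax_{k-1}$, the packet of \cite{ssc} on a lossless link, with an offset added at $O(\log k)$ of the first $k$ steps. Very little key is consumed. Almost all of the channel is spent on confirming that the user holds the right offsets.
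\end{remark}

\section{Critical Events and Key Capacity}\label{sec:channel}
We next evaluate $\Gamma$. The feature of the packet drop channel that matters is the following.

\begin{definition}[Critical event]
The channel $W$ has a critical event if there are $s,s',y,z$ with
\begin{equation}\label{eq:crit}
W(y,z|s)>0,\quad W_u(y|s')=0,\quad W_e(z|s')>0 .
\end{equation}
\end{definition}

At the outcome $(y,z)$, the user can exclude the input $s'$ with certainty and the eavesdropper cannot. On a packet drop channel this happens when $y$ is the packet and $z$ is a drop, which is the event used in \cite{ssc}.

\begin{theorem}[Classification of channels]\label{thm:classes}
Every finite-alphabet memoryless channel satisfies $\Gamma\ge C$. Moreover:
\begin{enumerate}
\item[(i)] $\Gamma=0$ if and only if $C=0$;
\item[(ii)] $\Gamma=\infty$ if and only if $W$ has a critical event.
\end{enumerate}
Hence $E^*=\lambda$ for every unstable plant if and only if $W$ has a critical event.
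\end{theorem}

A positive $W_u$ excludes critical events. The next theorem shows that the lower bound $C$ is then essentially exact against strong independent eavesdroppers.

\begin{theorem}[Strong eavesdroppers]\label{thm:strong}
Let $W_u$ be positive. There is a constant $c$, depending only on $W_u$, such that every independent channel with this user marginal satisfies
\begin{equation}\label{eq:strong}
C\le\Gamma\le C+c\,C^{5/4}.
\end{equation}
For the $\delta$-erasure eavesdropper and any fixed unstable plant,
\begin{equation}\label{eq:erasure}
E^*=\delta C_u+O(\delta^2)\qquad\text{as }\delta\to0 .
\end{equation}
\end{theorem}

By \eqref{eq:erasure}, each missed symbol multiplies the eavesdropper's squared error by about $2^{C_u}$, however unstable the plant is.

The upper bounds come from an attack in which the eavesdropper imitates the user. She acts as if $y$ had been produced from her own output through a channel $V(y|z)$. Define
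\begin{align*}
W^V(y|s)&=\textstyle\sum_zW_e(z|s)V(y|z),\\
D_V&=\max_s\sum_{y,z}W(y,z|s)\log\frac{W(y,z|s)}{W_e(z|s)V(y|z)},\\
R_{V,\alpha}&=\max_sD_\alpha\big(W^V(\cdot|s)\,\|\,W_u(\cdot|s)\big),
\end{align*}
where $D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum p^\alpha q^{1-\alpha}$ is the R\'enyi divergence. Let
\begin{equation}
U=\inf_{V,\ \alpha>1}\Big\{\frac{\alpha}{\alpha-1}D_V+R_{V,\alpha}\Big\}.
\end{equation}

\begin{lemma}[Imitation attack]\label{lem:attack}
For every reliable code and every $E>U$, there are estimators such that, almost surely, $\|x_k-\tilde x_k\|^2\le2^{kE}$ for all large $k$. Consequently $\Gamma\le U$.
\end{lemma}

For independent channels, the least value of $D_V$ is $C$. The term $R_{V,\alpha}$ measures how much the imitation changes the user's own channel. It is quadratic in that change, which explains \eqref{eq:strong}.

\subsection{Codes that do not know the eavesdropper's channel}
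In \cite{ssc}, one loss is enough and one code serves all loss statistics. Neither property survives when $W_u$ is positive. The first result applies directly to the covariance criterion of \cite{ssc}.

\begin{proposition}[Finitely many losses]\label{prop:finite}
Let $W_u$ be positive. Suppose that the eavesdropper sees $s_i$ except at a fixed set of steps, $N_k$ of which occur by step $k$. Then every code satisfies
\begin{equation}
\EE\tr P_k\le\kappa^{N_k}\,\EE\|x_k-\hat x_k\|^2 .
\end{equation}
\end{proposition}

For a fixed reliable code, let $E(\delta)$ be the supremum of the exponents it attains against the $\delta$-erasure eavesdropper. This function is nondecreasing.

\begin{theorem}[Price of not knowing $\delta$]\label{thm:universal}
Let $W_u$ be positive with $C_u>0$, and fix an unstable plant.
\begin{enumerate}
\item[(i)] Every reliable code satisfies
\begin{equation}\label{eq:integral}
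\int_0^1\frac{E(\delta)^2}{\delta^3}\,d\delta\le(16\,d\log\kappa)^2\log|\mathcal{S}| .
\end{equation}
\item[(ii)] For every $\eta>0$ there are a reliable code and $c>0$ with $E(\delta)\ge c\,\delta/\log^{1+\eta}(2/\delta)$ for all $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

The integral diverges if $E(\delta)\ge c\delta$ near zero. Comparing with \eqref{eq:erasure}, no code is within a constant factor of optimal for all $\delta$. Part (i) even rules out a loss factor $O(\sqrt{\log(1/\delta)})$, while part (ii) achieves $O(\log^{1+\eta}(1/\delta))$. We do not close this gap.

\section{Secrecy with Feedback Only}\label{sec:feedback}
All upper bounds above apply to feedback-only codes. The offset code, however, uses the public link in the forward direction. We now send everything through the noisy channel, which leaves one forward channel and one reverse link, as in \cite{ssc}. The cost is negligible for plants close to marginal stability, such as those obtained by fast sampling.

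\begin{theorem}[Feedback only]\label{thm:feedback}
Fix a positive $W_u$ with $C_u>0$, a dimension $d$ and $\varepsilon>0$. There is $\rho_0>1$ such that, for every plant with $1<\rho(A)<\rho_0$ and every independent channel with user marginal $W_u$,
\[
(1-\varepsilon)\min\{\lambda,C\}\le E_{\rm fb}\le E^*\le(1+\varepsilon)\min\{\lambda,C\}.
\]
\end{theorem}

The extra ingredient is a zooming quantizer, in the manner of \cite{brockett,nair}, that tolerates decoding errors.

\begin{lemma}[Tracking]\label{lem:track}
Fix $W_u$ with $C_u>0$ and positive integers $d,q$. The following holds whenever $\lambda$ is below a threshold that depends only on these. Suppose that the sensor observes $x^\circ_k=Ax^\circ_{k-1}+\omega_k$, where $x^\circ_0$ and the possibly dependent $\omega_k$ have uniformly bounded fourth moments. Using every $q$-th channel input and feedback of the outputs, the user can track $x^\circ_k$ with bounded mean square error.
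\end{lemma}

\section{Numerical Example}
The plant simulated in \cite{ssc} has $\rho(A)=1.2$, so $\lambda\approx0.526$. Let the inputs be binary, and let the eavesdropper miss one percent of them.

If the user has a binary erasure channel of positive capacity, there is a critical event and $E^*=\lambda$. Suppose instead that he has a binary symmetric channel with crossover probability $0.1$, so $C_u\approx0.531$. The bound $\Gamma\ge\delta C_u$ and the bound \eqref{eq:explicit} in Appendix~B give
\[
0.00531\le E^*\le0.00545 .
\]
The optimum over all codes is thus located within three percent. It is about one hundredth of the value for an erasure channel of the same capacity.

\section{Conclusion}
Among finite-alphabet memoryless channels, secrecy at the open-loop exponent for every plant requires an outcome at which the user excludes an input with certainty. Without one, the secrecy exponent is limited by how reliably a key can be verified. For positive user channels and strong independent eavesdroppers, this limit is the secret-key capacity to first order.

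It remains open to compute $\Gamma$ beyond this regime, and to find the exact logarithmic price in Theorem~\ref{thm:universal}. Another question is the value of $E_{\rm fb}$ when tracking the plant takes a substantial share of the channel.

\appendices
\section{Auxiliary results}
We use three standard facts.

\begin{fact}[\cite{maurer,ac,ck}]\label{fact:key}
Let the sensor, the user and the eavesdropper hold i.i.d.\ copies of $X$, $Y$ and $Z$, with $X,Y$ finite-valued. Every key rate below $I(X;Y)-I(Y;Z)$ is achievable, with vanishing defect, by one public message from the user. For an independent channel, $C=\max I(s;y|z)$ over input laws, and $I(s;y|z)=I(s;y)-I(y;z)$.
\end{fact}

The proof of the first statement, by Slepian--Wolf coding and the leftover hash lemma, does not restrict the range of $Z$.

\begin{fact}[\cite{marton}]\label{fact:marton}
Let $\pi$ be a product law and $\mu$ any law on $\mathcal{S}^N$. If $f$ is $1$-Lipschitz for the Hamming distance, then $|\mu(f)-\pi(f)|\le\sqrt{ND(\mu\|\pi)}$. Also $\mathrm{Var}_\pi f\le N$, by the Efron--Stein inequality.
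\end{fact}

\begin{fact}[\cite{ck}]\label{fact:code}
If $C_u>0$, there is $a>0$ such that, for large $N$, one of $2^{\lfloor aN\rfloor}$ messages can be sent in $N$ uses of $W_u$ with maximal error probability at most $2^{-aN}$.
\end{fact}

All converses use the following form of a well-known property of interactive communication \cite{maurer,ac,tw}.

\begin{lemma}\label{lem:ci}
Let $\QQ$ be the law of a code run over a channel in which each $z_i$ is drawn given $s_i$ alone, and then $y_i$ is drawn given $z_i$ alone. The kernels may depend on $i$. Under $\QQ$, the data of the sensor and of the user at step $k$ are conditionally independent given $\II_k$.

Hence, if $\tilde x_k$ is drawn from the $\QQ$-conditional law of $\hat x_k$ given $\II_k$, then $(x_k,\tilde x_k)$ and $(x_k,\hat x_k)$ have the same $\QQ$-law.
\end{lemma}
\begin{proof}
Group the plant, the sensor's randomness and the randomness that generates the $z_i$ in one collection. Group the user's randomness and the randomness that generates the $y_i$ in another. The collections are independent. Each successive component of $\II_k$ is a function of one collection and of the earlier components. Conditioning on such a function preserves conditional independence.
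\end{proof}

\section{Proofs of results}
Below, $c$ denotes positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:ach}}
\emph{The user's error.} Let $k$ lie in block $i+1$. Only offsets with $j\le i\le j+m+1$ can have been added without being released, so at most $m+2$ of them contribute to the error. Fix one. By the choice of $m$ and $1-r^{-3}\le3(r-1)$,
\begin{equation}\label{eq:age}
\frac{k-\tau_j}{k}\le1-r^{-m-2}+o(1)\le\Big(1-\frac{5\varepsilon}8\Big)\theta+o(1).
\end{equation}
A wrong value of $\beta_j$ therefore causes a squared error of at most $2^{kE_1(1-5\varepsilon/8)+o(k)}$.

If the user holds a wrong value at step $k$, no release has taken effect. The checks from blocks $j-h,\dots,i-2$ have then all passed with that wrong value, so each of these blocks had an undetected error. Their total length is
\begin{align*}
\tau_{i-2}-\tau_{j-h-1}&\ge k\big(r^{-3}-r^{-h}-o(1)\big)\\
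&\ge k\big(1-\varepsilon/2-o(1)\big).
\end{align*}
The runs are independent, so this event has probability at most $2^{-kE_1(1-\varepsilon/2)+o(k)}$. Hence
\[
\EE\|x_k-\hat x_k\|^2\le2^{-kE_1\varepsilon/8+o(k)}\to0 .
\]

\emph{The eavesdropper's error.} Given $k$, choose $j$ so that $k$ lies in block $j+m+1$. Then $k-\tau_j\ge((1-\varepsilon)\theta-o(1))k$. Replace the outputs of the $h+m$ runs that vouch for $\beta_j$ by equal, uniform keys that are independent of the eavesdropper's view of those runs. This changes probabilities by at most the sum of the defects, which is $o(1)$.

Now all checks of $\beta_j$ pass, so it has not been sent in the clear by step $k$. Its copies in the reports are one-time padded. Give the eavesdropper $x_0$, all other offsets, and all $w_t$ with $t\ne\tau_j+1$. Her information then depends on $\beta_j$ only through $\xi=w_{\tau_j+1}+\beta_jv$. If $\varphi$ is the density of the process noise, she guesses $\beta_j$ with probability at most
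\[
2^{-\ell_j}\int\max_{\beta\in[0,1]}\varphi(\xi-\beta v)\,d\xi\le c\,2^{-\ell_j}\to0 .
\]
By \eqref{eq:mask}, $x_k$ equals a vector known to her minus $\beta_jA^{k-\tau_j-1}v$. The possible values are at least $c\,2^{-\ell_j}\rho(A)^{k-\tau_j}$ apart, and an error below half this distance would identify $\beta_j$. Since $\ell_j\le j=O(\log k)$, her squared error is at least $2^{k(1-\varepsilon)E_1-o(k)}$ with probability tending to one. \hfill$\qed$

\subsection{Proofs of Lemma~\ref{lem:red} and Theorem~\ref{thm:exponent}}
Since $\EE\|x_k\|^2\le2^{k\lambda+o(k)}$, the estimator $\tilde x_k=0$ shows that $E\le\lambda$.

To build a key protocol, the sensor simulates the plant with its private randomness, and the parties run the code for $n$ steps. The sensor then publishes a uniformly shifted grid of cubes of side $\sigma=2^{nE/2}/\sqrt d$. It also publishes independent uniform labels in $\{0,1\}^{b_n}$ for the cubes, encoded in one real number.

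The user outputs the label of the cube containing $\hat x_n$. The sensor outputs the label $K^\circ$ of the cube containing $x_n$, unless $x_n$ is within $\sigma/n$ of a face, in which case it outputs $\bot$. The probability of $\bot$ is at most $2d/n$. An undetected error requires $\|x_n-\hat x_n\|\ge\sigma/n$, which has probability at most $Bdn^22^{-nE}$.

Let $p_n$ be the expectation of the largest posterior probability of a cube, given $\II_n$ and the shift. The center of the most likely cube is an estimator, so $p_n\to0$ by \eqref{eq:attain}. For any law $(p_c)$ on cubes, a second moment computation shows that the law of the label is, on average over the labeling, within $\frac12(2^{b_n}\sum_cp_c^2)^{1/2}$ of uniform. Thus $K^\circ$ is within $\frac12\sqrt{2^{b_n}p_n}$ of being uniform and independent of the eavesdropper's view.

If $b_n\to\infty$ slowly enough, the defect tends to zero. The protocols then verify at every exponent below $E$, so $\Gamma\ge E$. This proves Lemma~\ref{lem:red}. Theorem~\ref{thm:exponent} follows by letting $E_1\uparrow\min\{\lambda,\Gamma\}$ and $\varepsilon\downarrow0$ in Lemma~\ref{lem:ach}. \hfill$\qed$

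\subsection{Proof of Lemma~\ref{lem:attack}}
Choose $V$, $\alpha$ and $\eta>0$ with
\begin{equation}\label{eq:choice}
E\ge\frac{\alpha}{\alpha-1}(D_V+2\eta)+R_{V,\alpha}.
\end{equation}
Let $\QQ$ be the law of the code run over the channel $W_e(z|s)V(y|z)$, and let $\tilde x_k$ be the estimator of Lemma~\ref{lem:ci}. Define the events
\[
\tilde F=\{\|x_k-\tilde x_k\|^2>2^{kE}\},\quad F=\{\|x_k-\hat x_k\|^2>2^{kE}\}.
\]

\emph{From $\PP$ to $\QQ$.} On the first $k$ steps, the density of $\PP$ with respect to $\QQ$ is
\[
\Lambda_k=\prod_{i\le k}\frac{W(y_i,z_i|s_i)}{W_e(z_i|s_i)V(y_i|z_i)} .
\]
Under $\PP$, the increments of $\log\Lambda_k$ are bounded and have conditional means at most $D_V$. Azuma's inequality gives $\PP(\Lambda_k>2^{k(D_V+\eta)})\le2^{-ck}$. Since $\QQ(\tilde F)=\QQ(F)$ by Lemma~\ref{lem:ci},
\begin{equation}\label{eq:first}
\PP(\tilde F)\le2^{-ck}+2^{k(D_V+\eta)}\QQ(F).
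\end{equation}

\emph{From $\QQ$ back to $\PP$.} The event $F$ is determined by the plant, the private randomness of the two parties and $y_{1:k}$. For these variables, the density of $\QQ$ with respect to $\PP$ is
\[
L_k=\prod_{i\le k}\frac{W^V(y_i|s_i)}{W_u(y_i|s_i)} .
\]
Conditioning step by step gives $\EE L_k^\alpha\le2^{k(\alpha-1)R_{V,\alpha}}$. Also $\PP(F)\le B2^{-kE}$. By H\"older's inequality and \eqref{eq:choice},
\[
\QQ(F)\le\big(2^{kR_{V,\alpha}}B2^{-kE}\big)^{1-1/\alpha}\le c\,2^{-k(D_V+2\eta)} .
\]
So \eqref{eq:first} is summable in $k$, and the Borel--Cantelli lemma proves the first claim.

It follows that $E^*\le U$ for every plant. If $U<\infty$, apply Theorem~\ref{thm:exponent} to a plant with $\lambda>U$ to get $\Gamma\le U$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:classes}}
\emph{The bound $\Gamma\ge C$.} Let $0<E<R<C$, and take protocols with vanishing defect and keys of $b=\lfloor nR\rfloor$ bits. The user publishes a uniformly random invertible $b\times b$ binary matrix $G$ and the first $t=\lceil nE\rceil$ bits of $GK_u$. The sensor aborts unless they agree with those of $GK_s$. Earlier aborts are kept, and the new keys are the last $b-t$ bits of $GK_s$ and $GK_u$.

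If $K_s\ne K_u$, then $G(K_s-K_u)$ is a uniform nonzero vector, so the check passes with probability at most $2^{-t}$. Ideal keys are mapped to ideal keys, so the defect at most doubles. Hence $\Gamma\ge E$. Note that only the user speaks in this step.

\emph{Part (i).} It remains to show that $\Gamma>0$ implies $C>0$. Take a protocol with a small defect and keep one bit of each key. By continuity of entropy and conditional entropy for variables with three values, $I(K_s;K_u)-I(K_u;\II_n)>0$. Apply Fact~\ref{fact:key} to independent repetitions.

\emph{Part (ii).} Suppose that \eqref{eq:crit} holds. We use a swap of two inputs, a device familiar from zero-undetected-error coding \cite{bunte} and from advantage distillation \cite{ggk}. According to a fair bit, the sensor sends $(s,s')$ or $(s',s)$. The user publicly accepts the pair if one of his outputs is $y$. That output marks the position of $s$, so he knows the bit with certainty.

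For either value of the bit, the pair is accepted with eavesdropper outputs $(z,z)$ with probability $p=W(y,z|s)W_e(z|s')>0$. On this event the bit is uniform given her view. Form $\lfloor\sqrt n\rfloor$ key bits, each the sum modulo two of the accepted bits in its own group of $\lfloor\sqrt n/2\rfloor$ pairs. The keys always agree, and the defect is at most $\sqrt n(1-p)^{\lfloor\sqrt n/2\rfloor}$. Thus $\Gamma=\infty$.

Conversely, suppose that there is no critical event. For each possible $z$, let $V(\cdot|z)$ be uniform on those $y$ with $W(y,z|s)>0$ for some $s$. Then $D_V<\infty$. If $W^V(y|s')>0$, there are $s,z$ with $W(y,z|s)>0$ and $W_e(z|s')>0$. As \eqref{eq:crit} fails, $W_u(y|s')>0$. Hence $R_{V,2}<\infty$, and $\Gamma\le U<\infty$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:strong}}
In this proof the constants depend only on $W_u$, and norms are $\ell_1$ norms. Write $W_s=W_u(\cdot|s)$ and $V_z=V(\cdot|z)$. Let $\PP_s$ and $\EE_s$ refer to $z\sim W_e(\cdot|s)$. By independence,
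\[
D_V=\max_s\EE_sD(W_s\|V_z).
\]
Restrict each $V_z$ to the convex hull of the rows $W_s$. On this set, $D(W_s\|\cdot)$ is convex and Lipschitz, because $W_u$ is positive.

For a given input law, the least average of $\EE_sD(W_s\|V_z)$ is $I(s;y|z)$, attained when $V_z$ is the law of $y$ given $z$. By the minimax theorem and Fact~\ref{fact:key}, some $V^*$ has $D_{V^*}=C$. If $C=0$, then $W^{V^*}=W_u$ and $U=0$. Assume that $C>0$.

We round $V^*$ to make $W^V$ close to $W_u$. Let $t=\min\{C^{1/4},1/2\}$, and let $\bar V_z$ be a row of $W_u$ nearest to $V^*_z$. Set $V_z=\bar V_z$ if $\|V^*_z-\bar V_z\|\le t$, and $V_z=V^*_z$ otherwise.

Fix $s$ and put $\Delta_z=\|V^*_z-W_s\|$. Pinsker's inequality gives $\EE_s\Delta_z^2\le cC$. If $\bar V_z\ne W_s$, then $\Delta_z$ is at least half the least distance between distinct rows. Hence
\begin{equation}\label{eq:wrongrow}
\PP_s(\bar V_z\ne W_s)\le cC .
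\end{equation}
Rounding cannot increase $D(W_s\|V_z)$ when $\bar V_z=W_s$, and otherwise increases it by at most $ct$. By \eqref{eq:wrongrow}, $D_V\le C+ctC$. Moreover,
\begin{align*}
\|W^V(\cdot|s)-W_s\|&\le2\PP_s(\bar V_z\ne W_s)+\EE_s\big[\Delta_z\mathbf{1}_{\Delta_z>t}\big]\\
&\le cC/t .
\end{align*}
Write $W^V(y|s)=W_s(y)(1+u_y)$. Then $u$ has mean zero under $W_s$, and $\max_y|u_y|\le cC/t$. By Hoeffding's lemma,
\[
\sum_yW_s(y)(1+u_y)^\alpha\le\sum_yW_s(y)e^{\alpha u_y}\le e^{c\alpha^2C^2/t^2}.
\]
So $R_{V,\alpha}\le c\alpha C^2/t^2$ for $\alpha\ge2$. Taking $\alpha=1/t$ and using $C\le\log|\mathcal{Y}|$,
\[
U\le\frac{C+ctC}{1-t}+\frac{cC^2}{t^3}\le C+cC^{5/4}.
\]
With Theorem~\ref{thm:classes} and Lemma~\ref{lem:attack}, this proves \eqref{eq:strong}.

For the $\delta$-erasure eavesdropper, $C=\delta C_u$. Let $p^*$ be the capacity-achieving output law, so that $D(W_s\|p^*)\le C_u$ for all $s$. For $\delta<\min W_u$, set $V_z=p^*$ at an erasure, and $V_z=(W_s-\delta p^*)/(1-\delta)$ at $z=s$. Then $W^V=W_u$ and $R_{V,\alpha}=0$. Letting $\alpha\to\infty$ gives
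\begin{equation}\label{eq:explicit}
\Gamma\le\delta C_u+(1-\delta)\max_sD\Big(W_s\,\Big\|\,\frac{W_s-\delta p^*}{1-\delta}\Big).
\end{equation}
The last term is $O(\delta^2)$, and Theorem~\ref{thm:exponent} gives \eqref{eq:erasure}. \hfill$\qed$

\subsection{Proof of Proposition~\ref{prop:finite}}
Let $\QQ$ be the law of the run in which $y_i$ is uniform at the missed steps, and is drawn from $W_u(\cdot|z_i)$ at the others. Then
\[
(|\mathcal{Y}|\min W_u)^{N_k}\le\frac{d\PP}{d\QQ}\le(|\mathcal{Y}|\max W_u)^{N_k}.
\]
For the estimator of Lemma~\ref{lem:ci},
\begin{align*}
\EE\tr P_k&\le\EE\|x_k-\tilde x_k\|^2\\
&\le(|\mathcal{Y}|\max W_u)^{N_k}\,\EE_\QQ\|x_k-\hat x_k\|^2\\
&\le\kappa^{N_k}\EE\|x_k-\hat x_k\|^2 .
\end{align*}
Likelihood ratios of this kind also govern the positivity of key rates \cite{mw,ggk}. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:universal}}
\emph{Part (i).} We show that secrecy forces the eavesdropper's posterior on the missed symbols to be far from a product law, and that this cannot happen at every scale of $\delta$.

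Fix $n$ and write $s=s_{1:n}$. The set $J$ of erased steps is independent of the run of the code, whose law does not depend on $\delta$. Let $\mu$ be the posterior of $s_J$ given $\II_n$, and let $\pi$ be the product of its marginals. Put $T_n(\delta)=\EE D(\mu\|\pi)$.

\emph{Step 1: a bound over all scales.} Let $\Phi(\delta)=H(s_J|\II_n)$, a polynomial in $\delta$ with $\Phi(0)=0$. As in the area theorem of \cite{exit}, differentiating in the erasure probability of each coordinate gives
\[
\delta\Phi'(\delta)=\EE_J\sum_{i\in J}H(s_i|s_{J^c},M_n).
\]
Thus $T_n=\delta\Phi'-\Phi=\delta^2(\Phi/\delta)'$, and
\begin{equation}\label{eq:budget}
\int_0^1\frac{T_n(\delta)}{\delta^2}\,d\delta\le\Phi(1)\le n\log|\mathcal{S}| .
\end{equation}

\emph{Step 2: close inputs describe close states.} Let $\QQ$ be the run in which the $y_i$ are i.i.d.\ uniform. By Lemma~\ref{lem:ci} with constant $z_i$, the data of the two parties are $\QQ$-independent given $M_n$. By Bayes' rule, the $\PP$-law of the user's data, given the sensor's data and $M_n$, is
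\[
\nu_s\ \propto\ \prod_iW_u(y_i|s_i)\ \QQ(\,\cdot\,|M_n).
\]
It depends on the sensor's data only through $s$. If $s$ and $s'$ differ in $t$ places, then $\nu_s\le\kappa^{2t}\nu_{s'}$.

Suppressing $M_n$, let $g(s)=\EE[x_n|s,M_n]$ and $e(s)=\int\|\hat x_n-g(s)\|^2d\nu_s$. Conditional independence gives
\[
\EE\|x_n-g\|^2+\EE e=\EE\|x_n-\hat x_n\|^2\le B .
\]
Call $s$ good if $e(s)\le n$. For good $s,s'$ at distance $t$, integration against $\nu_s$ yields
\begin{equation}\label{eq:lip}
\|g(s)-g(s')\|^2\le2e(s)+2\kappa^{2t}e(s')\le4n\kappa^{2t}.
\end{equation}

\emph{Step 3: secrecy separates the posterior.} Let $0<E<E(\delta)$. Given $\II_n$, form the box whose sides run between the lower and upper $1/(4d)$-quantiles of the coordinates of $g$. It contains $g$ with posterior probability at least $1/2$, and its center is an estimator. By \eqref{eq:attain} and $\EE\|x_n-g\|^2\le B$, its diameter exceeds $2^{nE/2}$ with probability tending to one. By Markov's inequality, the inputs that are not good have posterior mass at most $1/(8d)$, again with probability tending to one.

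On these two events, take the longest side of the box. The good inputs at or beyond its two ends form sets $F_0$ and $F_1$, each of $\mu$-mass at least $1/(8d)$. Their $g$-values are at least $2^{nE/2}/\sqrt d$ apart. By \eqref{eq:lip}, their Hamming distance $t$ satisfies
\[
nE\le2t\log\kappa+\log(4nd).
\]
Let $f$ be the Hamming distance to $F_0$. It vanishes on $F_0$ and is at least $t$ on $F_1$. Fact~\ref{fact:marton}, applied to $|f-\pi(f)|$ and to $f$, gives
\[
\frac t{8d}\le\mu\big(|f-\pi(f)|\big)\le\sqrt n+\sqrt{|J|\,D(\mu\|\pi)} .
\]
Combine the last two displays, take expectations, and use the Cauchy--Schwarz inequality with $\EE|J|=\delta n$. Letting $E\uparrow E(\delta)$ gives
\[
E(\delta)^2\le(16\,d\log\kappa)^2\,\delta\,\liminf_{n}T_n(\delta)/n .
\]
Fatou's lemma and \eqref{eq:budget} now prove \eqref{eq:integral}.

\emph{Part (ii).} By Kraft's inequality, there are disjoint residue classes modulo powers of two with densities $\phi_l\ge c\,l^{-1-\eta}$, $l\ge1$. Layer $l$ is an offset code designed for $\delta_l=2^{-l}$, with $\tau_0\ge l$, whose key protocols use only the steps in class $l$. By Theorem~\ref{thm:classes}, we may take $E_1=\min\{\lambda,\phi_l\delta_lC_u/2\}$ and $\varepsilon=1/2$.

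Add the offsets of all layers in \eqref{eq:mask}. Scale the vector $v$ of layer $l$ so that this layer contributes at most $2^{-l}$ to the user's root mean square error at every step. The combined code is then reliable.

If $\delta_l\le\delta<2\delta_l$, the eavesdropper's channel is a degraded version of the one for which layer $l$ was designed. The proof of Lemma~\ref{lem:ach} applies after she is given all other layers. It yields $E(\delta)\ge E_1/2$, and $l\le\log(2/\delta)$ gives the claim. \hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:track}}
We use the maximum norm and frames of $H$ steps, with $H$ a large multiple of $q$. Let $f=\|A^H\|$, so that $1\le f\le2^{\lambda H}$ for large $H$.

At the start of a frame, the user holds an estimate $\bar x$ and a range $\Delta\ge1$. Both are known to the sensor through feedback. Let $e=x^\circ-\bar x$. If $\|e\|\le\Delta$, the sensor sends a point $p$ from a grid of $\lceil12f^2\rceil^d$ points in $[-\Delta,\Delta]^d$, with $\|e-p\|\le\Delta/(12f^2)$. Otherwise it sends ``overflow''. According to the message he decodes, the user updates
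\[
(\bar x,\Delta)\mapsto
\begin{cases}
\big(A^H(\bar x+p),\ \max\{1,\Delta/2\}\big),&\text{point }p,\\
\big(A^H\bar x,\ 6f^2\Delta\big),&\text{overflow}.
\end{cases}
\]
Within a frame he propagates $\bar x$ by $A$.

Let $K=144f^4$ and $\mathcal{L}=\Delta^2+K\|e\|^4/\Delta^2$, so that $\mathcal{L}\ge\|e\|^2$. Let $\xi$ be the disturbance accumulated over the frame, and put $\zeta=1+8K\|\xi\|^4$. Using $(u+u')^4\le8u^4+8u'^4$, we bound the next value $\mathcal{L}^+$ in three cases.

\noindent\emph{Case I: a point is decoded correctly.} Then
\[
\mathcal{L}^+\le\frac{\Delta^2}4+\frac{32Kf^4\Delta^2}{(12f^2)^4}+\zeta\le\frac{\mathcal{L}}2+\zeta .
\]
\noindent\emph{Case II: an overflow is decoded correctly.} Then $\Delta^2\le\|e\|^4/\Delta^2$, so
\[
\mathcal{L}^+\le\Big(36f^4+\frac{8K}{36}\Big)\frac{\|e\|^4}{\Delta^2}+\zeta\le\frac{\mathcal{L}}2+\zeta .
\]
\noindent\emph{Case III: a decoding error occurs.} The new error is at most $f(\|e\|+\Delta)+\|\xi\|$, and the new range lies between $\max\{1,\Delta/2\}$ and $6f^2\Delta$. Hence $\mathcal{L}^+\le c_0f^8\mathcal{L}+\zeta$ for an absolute constant $c_0$.

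Suppose that $\lambda<a/(9dq)$, with $a$ from Fact~\ref{fact:code}. For large $H$, the message fits in $H/q$ channel uses. Its error probability, given everything at the start of the frame, is at most $2^{-aH/q}\le1/(4c_0f^8)$. Therefore $\EE\mathcal{L}^+\le\frac34\EE\mathcal{L}+\EE\zeta$. Since $\EE\zeta$ is uniformly bounded, so is $\EE\mathcal{L}$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:feedback}}
Theorems~\ref{thm:exponent} and~\ref{thm:strong} give $E^*\le(1+c\lambda^{1/4})\min\{\lambda,C\}$, which is the upper bound. For the lower bound we may assume $C>0$ and $\varepsilon<1/3$. It suffices to prove it with $3\varepsilon$ in place of $\varepsilon$.

\emph{The code.} Let $q=\lceil2/\varepsilon\rceil$. Reserve one residue class modulo $q$ for tracking, and another for reports and releases. The user feeds back his outputs at these steps, so the sensor knows what he decodes.

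The remaining steps have density at least $1-\varepsilon$ and carry the key protocols. By Fact~\ref{fact:key} and the first paragraph of the proof of Theorem~\ref{thm:classes}, these protocols need public messages from the user only. They verify at the exponent $E_1=(1-2\varepsilon)\min\{\lambda,C\}$ per step. We run the offset code with this $E_1$.

The reports and releases of a block of length $n$ occupy $O(\log n)$ bits. Both parties know which offsets are due for release. If $\lambda<a\varepsilon/(21q)$, Fact~\ref{fact:code} delivers these bits with error probability at most
\begin{equation}\label{eq:msg}
2^{-21\lambda n/\varepsilon}
\end{equation}
for large $n$. When a release takes effect, the sensor replaces $\beta_j$ in \eqref{eq:mask} by the value that the user decoded. The resulting $x^\circ_k$ is conveyed by the tracker of Lemma~\ref{lem:track}. All conditions on $\lambda$ depend only on $W_u$, $d$ and $\varepsilon$.

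\emph{The user's error.} The disturbances of $x^\circ_k$ consist of $w_k$, bounded offsets, and jumps caused by wrongly decoded releases. Consider a release of $\beta_j$ in a late block $i>j$. By \eqref{eq:age}, $\tau_i-\tau_j\le\theta\tau_i$. Also $n_i\ge\varepsilon\theta\tau_i/9-1$, so $\tau_i-\tau_j\le10n_i/\varepsilon$. The fourth power of the jump is thus at most $2^{20\lambda n_i/\varepsilon+o(n_i)}$. By \eqref{eq:msg}, the fourth moments are uniformly bounded, and Lemma~\ref{lem:track} applies.

Released offsets cancel exactly from the user's estimate. For an unreleased offset, a wrong copy from block $i$ requires an undetected error in that run or a wrongly decoded report. Given all key runs and the past, the latter has probability at most $2^{-n_iE_1}$ for large $i$, by \eqref{eq:msg}. The probability bound in the proof of Lemma~\ref{lem:ach} therefore grows by at most the constant factor $2^{h+m}$. The code is reliable.

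\emph{The eavesdropper's error.} With probability tending to one, all reports on $\beta_j$ are decoded correctly. After replacing the keys by ideal ones, we may therefore force the checks of $\beta_j$ to pass, at a cost $o(1)$ in probability. The reserved steps then depend on $\beta_j$ only through $x^\circ$ and the one-time padded copies. So the second part of the proof of Lemma~\ref{lem:ach} applies, and
\[
E_{\rm fb}\ge(1-\varepsilon)E_1\ge(1-3\varepsilon)\min\{\lambda,C\}.
\]
This completes the proof. \hfill$\qed$

\begin{thebibliography}{99}
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{li} H. Li, L. Lai, and W. Zhang, ``Communication requirement for reliable and secure state estimation and control in smart grid,'' \emph{IEEE Trans. Smart Grid}, vol. 2, 2011.
\bibitem{wiese} M. Wiese, T. J. Oechtering, K. H. Johansson, P. Papadimitratos, H. Sandberg, and M. Skoglund, ``Secure estimation and zero-error secrecy capacity,'' arXiv:1612.05552.
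\bibitem{tgp16} A. Tsiamis, K. Gatsis, and G. J. Pappas, ``State estimation with secrecy against eavesdroppers,'' arXiv:1612.04942.
\bibitem{leong} A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, ``Remote state estimation over packet dropping links in the presence of an eavesdropper,'' arXiv:1702.02785.
\bibitem{ssc} A. Tsiamis, K. Gatsis, and G. J. Pappas, ``State-secrecy codes for networked linear systems,'' arXiv:1709.04530.
\bibitem{tgp18} A. Tsiamis, K. Gatsis, and G. J. Pappas, ``An information matrix approach for state secrecy,'' arXiv:1809.07312.
\bibitem{kennedy} J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, ``Innovation-based remote state estimation secrecy with no acknowledgments,'' arXiv:2212.08234.
\bibitem{hu} Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, ``Privacy-aware state estimation: From coarse to precise privacy protection,'' arXiv:2606.29412.
\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
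\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{chou} T.-H. Chou, V. Y. F. Tan, and S. C. Draper, ``The sender-excited secret key agreement model: Capacity, reliability and secrecy exponents,'' arXiv:1107.4148.
\bibitem{forney} G. D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{tw} H. Tyagi and S. Watanabe, ``Converses for secret key agreement and secure computing,'' arXiv:1404.5715.
\bibitem{htw} M. Hayashi, H. Tyagi, and S. Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' arXiv:1410.0443.
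\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{nair} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011, Chs. 10 and 17.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{bunte} C. Bunte and A. Lapidoth, ``The zero-undetected-error capacity of discrete memoryless channels with feedback,'' in \emph{Proc. Allerton Conf.}, 2012.
\bibitem{ggk} A. Gohari, O. G\"unl\"u, and G. Kramer, ``Coding for positive rate in the source model key agreement problem,'' arXiv:1709.05174.
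\bibitem{mw} U. M. Maurer and S. Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{exit} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\end{thebibliography}
\end{document}
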